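# NEARLY OPTIMAL SHARPENING OF VALIDATED SOLUTIONS OF MIXED COMPLEMENTARITY PROBLEMS WITH M-MATRIX SLOPE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study $n$-dimensional mixed complementarity problems whose slopes obey, throughout the feasible box, known bounds that form an M-matrix $\tilde M$ with at most $s$ nonzero entries per row. The function need not be smooth, and its off-diagonal slopes may change sign. Let a guaranteed error bound $d>0$ with $\tilde Md\ge0$ be given. We show that, with polynomially many function values, the worst-case number of evaluation rounds needed to halve $d$ is $\min\{s^{1/2},n^{1/3}\}$ up to powers of $\log n$. The upper bounds do not depend on the conditioning. The order $s^{1/2}$ is attained by a derivative-free method that solves one linear box-constrained problem per round. For fixed $s$ and $\tilde Md>0$, its expected arithmetic cost is nearly linear in $n$ and polylogarithmic in a condition number. The order $n^{1/3}$ is attained by a second method, whose arithmetic cost is finite but is not shown to be polynomial.

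**Key words:** *complementarity problem, validated solution, M-matrix, iteration complexity, lower bound*

**Mathematics Subject Classification:** *90C33, 65G20, 65Y20*

## 1 Introduction

Consider a box $[l,u]\subseteq R^n$, possibly unbounded, and a function $F:[l,u]\to R^n$. The mixed complementarity problem MCP$(l,u,F)$ asks for $x^*\in[l,u]$ with

$$(y-x^*)^TF(x^*)\ge0\qquad\text{for all } y\in[l,u]. \tag{1.1}$$

It includes nonlinear equations, nonlinear complementarity problems and discretized obstacle problems, see [8]. A *validated solution* consists of a point $x^0$ and a proved bound $|x^0-x^*|\le d$. We are concerned with the cost of making this bound small, for the following class of functions.

**Assumption 1.1.** Nonnegative constants $\gamma_{ij}$ and positive constants $\gamma'_{ii}\ge\gamma_{ii}$ are known such that:

- whenever $x,y\in[l,u]$ differ in the $j$-th component only,
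$$\left|\frac{F_i(x)-F_i(y)}{x_j-y_j}\right|\le\gamma_{ij}\quad(i\ne j),\qquad \frac{F_j(x)-F_j(y)}{x_j-y_j}\in[\gamma_{jj},\gamma'_{jj}];$$
- the matrix $\tilde M$ with diagonal entries $\gamma_{ii}$ and off-diagonal entries $-\gamma_{ij}$ is an M-matrix, that is, it has a nonnegative inverse.

These are the hypotheses of Niu and Wang [12], imposed at every point of the box rather than at one fixed point. If they hold only on a smaller box containing $x^*$, one replaces $[l,u]$ by that box. We write $s$ for the largest number of nonzero entries in a row of $\tilde M$.

A first validated solution is cheap. If $x^0\in[l,u]$ and $\tilde Md\ge|F(x^0)|$, then $|x^0-x^*|\le d$ by [12, Theorem 3.2]. The difficulty lies in sharpening it. Alefeld and Wang [1, 2] gave enclosure iterations for tridiagonal and banded problems. The slow convergence of the latter led Niu and Wang to extend the component identification technique of [17, 18]. Their method may solve about $n$ nonlinear systems, and the cost of these systems is not bounded there.

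General fixed point methods also apply, but their bounds grow with the conditioning or at least linearly with the dimension. The projected Jacobi iteration needs $O(\kappa\log(1/\epsilon))$ steps, where $\kappa$ is the condition number defined in (4.1) below. Cutting plane methods for Euclidean contractions [10] and the method of Chen, Li and Yannakakis [5] for maximum norm contractions have bounds at least linear in $n$. A quasi-polynomial time method for the latter class is given in [15]. Much more is known for *linear* problems with symmetric M-matrices, see Chen, Peng and Wang [4] and Vladu [16].

We count *rounds*. In one round a method chooses finitely many points, using the information obtained so far, and evaluates $F$ or some of its components there. A Newton step with a difference Jacobian is one round. Under Assumption 1.1, and starting from an error bound $d>0$ with $\tilde Md\ge0$, we prove the following.

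- The bound $\epsilon d$ is reached in $\lceil12\sqrt s\,\ln(1/\epsilon)\rceil$ rounds, each with fewer than $4s$ evaluations of every $F_i$. For fixed $s$ and $\tilde Md>0$, the expected arithmetic cost is $O(n\log^{O(1)}(n\kappa)\log(1/\epsilon))$ (Theorem 4.4).
- For any $s$, the bound $\epsilon d$ is reached in $O(n^{1/3}\log^{4/3}n\,\log(1/\epsilon))$ rounds, each with polynomially many evaluations. No polynomial bound on the arithmetic is claimed here (Theorem 5.5).
- A method that halves the bound for all such problems, using $N$ evaluations, needs at least $c\min\{(s/\ln 2N)^{1/2},(n/\ln 2N)^{1/3}\}-1$ rounds, where $c>0$ is an absolute constant (Corollary 6.2).

Thus both exponents are optimal. In particular, on a fixed stencil every correct digit costs a bounded number of function values per grid point, however fine the mesh.

Section 2 collects preliminaries. Section 3 proves an enclosure theorem for sparse problems, and Section 4 turns it into an algorithm. Section 5 treats dense problems, and Section 6 gives the lower bounds. Section 7 contains an application and concluding remarks.

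## 2 Preliminaries and Notations

Inequalities, absolute values, medians and signs of vectors are taken componentwise. We write $e=(1,\dots,1)^T$ and $t_+=\max\{t,0\}$. The componentwise product is $x\circ y$, and $1_C$ is the indicator vector of an index set $C$.

Let $\Lambda=\mathrm{diag}(1/\gamma'_{ii})$. For $x\in R^n$ put

$$T(x):=\mathrm{median}\{l,u,\bar x-\Lambda F(\bar x)\},\qquad \bar x:=\mathrm{median}\{l,u,x\}.$$

The fixed points of $T$ are the solutions of (1.1), and one value of $T_i$ costs one value of $F_i$. Changing one variable at a time, we obtain from Assumption 1.1

$$|T(x)-T(y)|\le A|x-y|\quad(x,y\in R^n),\qquad A=(a_{ij}):=I-\Lambda\tilde M\ge0. \tag{2.1}$$

The vector $v=\tilde M^{-1}e$ is positive and satisfies $Av<v$. Hence the spectral radius of $A$ is less than one. So $T$ is a P-contraction in the sense of [13] and has a unique fixed point $x^*$. Every row of $A$ has at most $s$ nonzero entries.

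Throughout, a validated solution is given in the form

$$|x^0-x^*|\le d,\qquad d>0,\qquad \tilde Md\ge0. \tag{2.2}$$

Then $Ad\le d$. In Sections 3 to 5 we measure $x_j$ in units of $d_j$, that is, we replace $T$ by $D^{-1}T(D\,\cdot)$ and $A$ by $D^{-1}AD$, where $D=\mathrm{diag}(d_j)$. After this scaling

$$Ae\le e, \tag{2.3}$$

and $\|x-x^*\|_\infty\le\epsilon$ means $|x-x^*|\le\epsilon d$ in the original units.

**Lemma 2.1.** *Let $c\ge0$ be a scalar and let $w,\xi\in R^n$ with $\xi\ge0$. Suppose that*

$$w_i\le\sum_ja_{ij}\max\{w_j,c\}+\xi_i\qquad\text{whenever } w_i>c.$$

*Then $w\le ce+(I-A)^{-1}\xi$.*

*Proof.* By (2.3), the vector $v=(w-ce)_+$ satisfies $v\le Av+\xi$. Now use $(I-A)^{-1}\ge0$. □

If $q$ is a power of two, there are pairwise orthogonal vectors $H^1,\dots,H^q\in\{-1,1\}^q$, the rows of a Hadamard matrix. Since $\sum_m(z^TH^m)^2=q\|z\|_2^2$, we have

$$\max_m|z^TH^m|\ge\|z\|_2\ge\|z\|_1/\sqrt q\qquad(z\in R^q). \tag{2.4}$$

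Sampling along such vectors is classical in the design of experiments [14].

## 3 Enclosure of Solution in the Sparse Case

A nonsmooth function has no accurate linear model in general, and model errors may be amplified by $(I-A)^{-1}$. We therefore ask for a different property. On a small box, the model should respect every affine bound that the sampled values respect.

Let $\eta>0$ and $0\le a\in R^q$, and let numbers $f_m^\pm$ be attached to the points $\pm\eta H^m$. Define

$$c_m:=\frac{f_m^++f_m^-}{2},\qquad G:=\frac1{2q\eta}\sum_m(f_m^+-f_m^-)H^m,$$

$$\tau:=\tfrac12\Big(\max_mc_m+\min_mc_m\Big),\qquad \hat G:=\mathrm{median}\{-a,a,G\}. \tag{3.1}$$

**Lemma 3.1.** *Let $\omega\in\{-1,1\}$, $\beta_0\in R$ and $|\beta|\le a$. Suppose that $\omega f_m^\pm\le\beta_0\pm\eta\beta^TH^m$ for all $m$ and both signs. Then*

$$\omega(\tau+\hat G^T\Delta)\le\beta_0+\beta^T\Delta\qquad\text{whenever }\|\Delta\|_\infty\le r:=\frac{\eta}{2\sqrt q}.$$

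*Proof.* Negating the data negates $\tau$ and $\hat G$, so we may take $\omega=1$. By orthogonality, $f_m^\pm=c_m\pm\eta G^TH^m$. The hypothesis therefore reads

$$\beta_0\ge c_m+\eta\,|(\beta-G)^TH^m|\qquad(m=1,\dots,q).$$

This gives $\beta_0\ge\max_mc_m$. By (2.4) it also gives $\beta_0\ge\min_mc_m+2r\|\beta-G\|_1$. Averaging the two inequalities,

$$\beta_0\ge\tau+r\|\beta-G\|_1\ge\tau+r\|\beta-\hat G\|_1,$$

where the last step uses $\beta\in[-a,a]$. The assertion follows. □

Now let $\|y-x^*\|_\infty\le R$ with $R>0$. Let $q$ be the power of two with $s\le q<2s$, and put

$$\eta:=R/2,\qquad r:=R/(4\sqrt q). \tag{3.2}$$

For each $i$, identify the indices $j$ with $a_{ij}>0$ with some of the $q$ coordinates, and give them the weights $a_{ij}$. The remaining coordinates are dummy variables of weight zero. Let $f_m^\pm$ be the value of $T_i$ at $y$ displaced by $\pm\eta H^m$ in these variables. Then (3.1) yields a number $\tau_i$ and the $i$-th row of a matrix $J$ with $|J|\le A$. Let $\Delta$ solve

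$$\Delta=\mathrm{median}\{-re,\ re,\ \tau+J\Delta-y\}. \tag{3.3}$$

This is a linear MCP on $[-re,re]$ with the matrix $I-J$. Its solution exists and is unique because $|J|\le A$.

**Theorem 3.2.** *Let Assumption 1.1 and (2.3) hold, and let $\|y-x^*\|_\infty\le R$. Suppose that the values of $T_i$ used above have errors at most $\xi_i$. Then*

$$|y+\Delta-x^*|\le\Big(1-\frac1{4\sqrt q}\Big)Re+(I-A)^{-1}\xi .$$

*In particular, exact values give $\|y+\Delta-x^*\|_\infty\le R-r$.*

*Proof.* Put $h=y-x^*$, $w=|h+\Delta|$ and $c=R-r$. Let $w_i>c$, and let $\omega$ be the sign of $h_i+\Delta_i$. Since $\omega h_i\le R$, we have $\omega\Delta_i>-r$. Thus (3.3) gives $\omega\Delta_i\le\omega(\tau+J\Delta-y)_i$, that is,

$$w_i\le\omega\big(\tau_i+(J\Delta)_i-x_i^*\big). \tag{3.4}$$

Define affine functions of one variable by

$$\chi_j(v)=\begin{cases}\mathrm{sign}(h_j)(h_j+v)&\text{if }|h_j|\ge\eta,\\ \eta+h_jv/\eta&\text{if }|h_j|<\eta.\end{cases}$$

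Their slopes lie in $[-1,1]$, and $\chi_j(\pm\eta)=|h_j\pm\eta|$. By (2.1) and $T(x^*)=x^*$, the value $f$ sampled at any displacement $v=\pm\eta H^m$ satisfies

$$\omega f\le\omega x_i^*+\xi_i+\sum_ja_{ij}\chi_j(v_j).$$

Lemma 3.1 applies to the affine function on the right. Together with (3.4) it gives

$$w_i\le\xi_i+\sum_ja_{ij}\chi_j(\Delta_j).$$

If $|h_j|\ge\eta$, then $\chi_j(\Delta_j)=w_j$. Otherwise $\chi_j(\Delta_j)\le\eta+r\le c$, because $r\le R/4$. Lemma 2.1 completes the proof. □

**Remark 3.3.** The argument is related to component identification [12, 18]: a component of largest error is forced onto a bound. Here the bounds are those of an artificial box. Newton steps restricted to a box were used for smooth convex problems in [7]. In our setting the choice of $\tau$ in (3.1) takes the place of smoothness.

## 4 Algorithm for Validated Solution

Problem (3.3) can be solved exactly by a finite method, for instance that of [18]. An error of $r/2$ is good enough, however. We give an auxiliary procedure that reaches this accuracy with few linear systems when $\tilde Md>0$. In that case put

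$$\kappa:=\max_i\frac{\gamma'_{ii}d_i}{(\tilde Md)_i}, \tag{4.1}$$

so that $Ae\le(1-1/\kappa)e$ after scaling.

Dividing (3.3) by $r$ gives $z^*=\mathrm{median}\{-e,e,Jz^*+b\}$, where $z^*=\Delta/r$ and $b=(\tau-y)/r$. Truncating $b$ to $[-2e,2e]$ does not change $z^*$, and we assume this has been done. Put $B=I-J$. For every vector $p$,

$$\mathrm{sign}(p_i)(Bp)_i\ge\|p\|_\infty/\kappa\qquad\text{if }|p_i|=\|p\|_\infty . \tag{4.2}$$

**Procedure 4.1.** (Linear Subproblem)

**Step 0.** Set $\rho:=1/(2\ln(56\kappa))$, $k:=\lceil2/\rho\rceil$, $z:=0$ and $w:=-b$. Carry out Steps 1 to 3 $k$ times and return $z$.

**Step 1.** Set $\hat w_i:=4$ if $z_i<-1$, $\hat w_i:=-4$ if $z_i>1$, and $\hat w_i:=0$ otherwise. Set $f:=w-\hat w$ and $K:=\mathrm{diag}(|f_i|/\rho)$.

**Step 2.** Find $p$ with $\|p\|_\infty\le\rho$ and $\|(B+K)p-f\|_\infty\le1/(2\kappa k)$.

**Step 3.** Set $z:=z-p/2$ and $w:=w-(f-Kp)/2$.

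The matrix $K$ is a componentwise form of Levenberg–Marquardt damping.

**Lemma 4.2.** *The exact solution of $(B+K)p=f$ is admissible in Step 2. The procedure returns $z$ with $\|z-z^*\|_\infty\le1/2$.*

*Proof.* Let $p\neq0$ be the exact solution and let $|p_i|=\|p\|_\infty$. By (4.2), $K_{ii}|p_i|<|f_i|=\rho K_{ii}$. Hence $\|p\|_\infty<\rho$.

Put $w^*=Bz^*-b$, so that $|w^*|\le4e$. Complementarity means that $w_i^*>0$ forces $z_i^*=-1$, and $w_i^*<0$ forces $z_i^*=1$. Step 3 replaces $w_i$ by $(1-\mu_i)w_i+\mu_i\hat w_i$, where

$$\mu_i=\tfrac12\big(1-\mathrm{sign}(f_i)\,p_i/\rho\big)\in[0,1].$$

So $|w|\le4e$ throughout. With $h=z-z^*$ and $m=w-w^*$, consider

$$\Phi=\max_{i,\ \omega=\pm1}(\omega m_i)_+\exp(\omega h_i/\rho).$$

Marking new values by a prime, we claim that

$$\Phi'\le\max\{14,\ \exp(-1/2)\Phi\}.$$

By symmetry it suffices to treat a term with $\omega=1$ and $m_i'>0$. If $h_i\le0$, the new term is at most $8\exp(1/2)<14$. If $h_i>0$, complementarity gives $\hat w_i\le w_i^*$. Then $m_i'\le(1-\mu_i)m_i$ and $f_i\ge m_i>0$. With $v=p_i/\rho\in[-1,1]$, the term is multiplied by at most $\frac12(1+v)\exp(-v/2)\le\exp(-1/2)$. This proves the claim.

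Initially $\Phi\le8\exp(1/\rho)$, so $\Phi\le14$ at the end. The vector $Bh-m=Bz-b-w$ starts at zero and changes by at most $1/(4\kappa k)$ per pass, so its final norm is at most $1/(4\kappa)$. If finally $\|h\|_\infty>1/2$, then (4.2) gives $\mathrm{sign}(h_i)m_i>1/(4\kappa)$ at a largest component of $h$. This implies $\Phi>\exp(1/(2\rho))/(4\kappa)=14$, a contradiction. □

**Algorithm 4.3.** (Sharpening for Sparse Problems)

**Step 0.** (Initialization) Set $y:=x^0$ and $R:=1$.

**Step 1.** (Stopping Criterion) If $R\le\epsilon$, return $y$ and $R$.

**Step 2.** (Sampling) With $\eta$ and $r$ from (3.2), compute $\tau$ and $J$ as in Section 3.

**Step 3.** (Updating Enclosure) Compute $\tilde\Delta$ within $r/2$ of the solution of (3.3) in the maximum norm. Set $y:=y+\tilde\Delta$ and $R:=R-r/2$, and go to Step 1.

**Theorem 4.4.** *Let Assumption 1.1 and (2.2) hold, let $0<\epsilon\le1/2$, and assume exact arithmetic.*

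*(a) Every pair $(y,R)$ produced by Algorithm 4.3 satisfies $|y-x^*|\le Rd$ in the original units. The algorithm stops after at most $\lceil12\sqrt s\,\ln(1/\epsilon)\rceil$ rounds, each with fewer than $4s$ evaluations of every $F_i$.*

*(b) If $\tilde Md>0$, each round needs only $\lceil4\ln(56\kappa)\rceil$ strictly row diagonally dominant linear systems. For fixed $s$, the expected total number of arithmetic operations, apart from the evaluations, is $O(n\log^{O(1)}(n\kappa)\log(1/\epsilon))$.*

*Proof.* Part (a) follows from Theorem 3.2. Each round multiplies $R$ by $1-1/(8\sqrt q)$, where $8\sqrt q<12\sqrt s$, and uses $2q<4s$ values of each component.

For (b), use Procedure 4.1. The matrix $B+K$ has at most $ns$ nonzero entries and is row diagonally dominant with margin at least $1/\kappa$. Its maximum norm is at most $2+8/\rho$.

We use the following result of [6, Section 1.1]. A system whose matrix $C$ is strictly row diagonally dominant, with positive diagonal, nonpositive off-diagonal entries and $m$ nonzero entries, can be solved to relative error $\delta$, with high probability, in $O(m\log^{O(1)}(n\,\mathrm{cond}(C)/\delta))$ operations. Positive off-diagonal entries are removed by passing to the doubled system for $(p,-p)$, as in [9].

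A relative error $\delta=(2\kappa)^{-O(1)}$ suffices for Step 2 of Procedure 4.1. By Lemma 4.2, truncation to $[-\rho e,\rho e]$ does not increase the error. The conditions of that step can be checked and the solver repeated if they fail. So randomness affects only the running time. □

## 5 Enclosure of Solution in the Dense Case

For $s=n$, Theorem 4.4 gives the order $\sqrt n$. We now lower it to about $n^{1/3}$. By a translation and a scalar change of units, assume $\|x^*\|_\infty\le1$. We look for $y$ with $\|y-x^*\|_\infty\le7/8$.

As in [5], we keep the set of all *candidates*, the points that are consistent with the values seen so far. We give every candidate its own error bound, which decreases at its own speed. A candidate is slowed down only by a large set of components whose signs are not yet known. The later motion of the centre reveals most of these signs, so the same components cannot slow it down often.

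Let $L=\lceil\log_2n\rceil+2$. Let $\mathcal C$ be the family of all nonempty sets

$$\{j:\ \alpha<a_{ij}\le2\alpha\},\qquad i=1,\dots,n,\quad \alpha\text{ an integer power of }2.$$

Thus $|\mathcal C|\le n^2$. Let $\mathcal H$ consist of the vectors $\pm H^m$ of order $q\in[n,2n)$, truncated to their first $n$ entries. By (2.4), $\max_{v\in\mathcal H}z^Tv\ge\|z\|_2$ for all $z\in R^n$.

At the start of round $t$ we have a candidate set $X_t\subseteq[-e,e]$, a centre $y^t$ and a function $\theta_t:X_t\to[7/8,1]$ such that

$$\|y^t\|_\infty\le1/8,\qquad\|x-y^t\|_\infty\le\theta_t(x)\quad(x\in X_t). \tag{5.1}$$

We write $g_j^t(x):=\theta_t(x)-|x_j-y_j^t|\in[0,1]$.

**Definition 5.1.** Let $0<r\le1/8$ and $\lambda=16Lr$. A candidate $x\in X_t$ is *obstructed at scale $r$ in round $t$* if there are $C\in\mathcal C$ and $S\subseteq C$ such that

$$|S|\ge\lambda^{-2}, \tag{5.2}$$

$$\sum_{j\in C}\big(g_j^t(x)-r\big)_+\le\lambda|S|, \tag{5.3}$$

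and, for all $C'\in\mathcal C$ and all $t'<t$,

$$|S\cap C'|\le\lambda|S|+3\,\big|\{j\in C':\ |x_j-y_j^{t'}|\le\theta_t(x)\}\big|. \tag{5.4}$$

Let $r_t(x)$ be the largest $r\in\{2^{-3},2^{-4},\dots\}$ at which $x$ is not obstructed in round $t$. It exists because (5.2) is impossible for small $r$.

**Algorithm 5.2.** (Sharpening for Dense Problems)

**Step 0.** (Initialization) Set $X_0:=[-e,e]$, $y^0:=0$, $\theta_0:\equiv1$ and $t_n:=\lceil256\,n^{1/3}L^{4/3}\rceil$. Carry out Steps 1 to 3 for $t=0,\dots,t_n-1$ and return $y^{t_n}$.

**Step 1.** (Sampling) Evaluate $T$ at the points $y^t+v/8$ for all $v$ in

$$V_t:=\mathcal H\cup\big\{1_{C\cap C'}\circ\mathrm{sign}(y^t-y^{t'}):\ C,C'\in\mathcal C,\ t'<t\big\}.$$

**Step 2.** (Updating Candidates) Let $X_{t+1}$ consist of those $x\in X_t$ that satisfy $|x-T(p)|\le A|x-p|$ at all points $p$ of Step 1. For them set

$$\theta_{t+1}(x):=\max\{7/8,\ \theta_t(x)-r_t(x)/2\}.$$

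**Step 3.** (Updating Centre) Choose $y^{t+1}$ so that (5.1) holds for $t+1$.

By (2.1), $x^*$ is never discarded. The next lemma shows that one centre serves all candidates, although their bounds differ.

**Lemma 5.3.** *Suppose that (5.1) holds for $t$. Then for all $x,x'\in X_{t+1}$,*

$$\|x-x'\|_\infty\le\theta_t(x)+\theta_t(x')-r_t(x). \tag{5.5}$$

*Moreover, Step 3 can be carried out.*

*Proof.* Put $r=r_t(x)$ and $\lambda=16Lr$, and let $c\ge13/8$ be the right side of (5.5). Write

$$w=|x-x'|,\quad h=x-y^t,\quad h'=x'-y^t,\quad \sigma=\mathrm{sign}(h),\quad g_j=g^t_j(x).$$

For $v\in V_t$ let $D_j(v)=|h_j-v_j/8|+|h_j'-v_j/8|$. Step 2 and the triangle inequality give $w_i\le\sum_ja_{ij}D_j(v)$. By Lemma 2.1, it suffices to find for each $i$ some $v\in V_t$ with

$$\sum_ja_{ij}\big(D_j(v)-\max\{w_j,c\}\big)\le0. \tag{5.6}$$

Let $Q$ be the set of those $j$ for which $h_j$ and $h_j'$ have the same sign and both exceed $1/8$ in absolute value. Note that $|h_j|+|h_j'|\le c+r-g_j$ for all $j$. There are three cases.

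- If $j\in Q$, then $D_j(v)=|h_j|+|h'_j|-\sigma_jv_j/4\le c+r-g_j-\sigma_jv_j/4$.
- If both exceed $1/8$ in absolute value and their signs differ, then $D_j(v)=w_j=|h_j|+|h_j'|$. Hence $D_j(v)-\max\{w_j,c\}\le-(g_j-r)_+$.
- Otherwise $D_j(v)\le11/8\le c-1/4$.

In all cases,

$$4\big(D_j(v)-\max\{w_j,c\}\big)\le(1_Q)_j(4r-\sigma_jv_j)-(g_j-r)_+ .$$

Suppose that for some $i$, (5.6) fails for every $v\in V_t$. With $W=\sum_{j\in Q}a_{ij}$ we obtain

$$\sum_{j\in Q}a_{ij}\sigma_jv_j+\sum_ja_{ij}(g_j-r)_+<4rW\qquad(v\in V_t). \tag{5.7}$$

Since $\mathcal H=-\mathcal H$, this forces $W>0$.

Among the weights $a_{ij}$ with $j\in Q$, those below $1/(2n)$ times the largest sum to at most $W/2$. The others lie in at most $L$ dyadic intervals. Hence there is a set $C=\{j:\alpha<a_{ij}\le2\alpha\}\in\mathcal C$ such that $S:=Q\cap C$ has weight at least $W/(2L)$. Then $W\le4L\alpha|S|$, and the right side of (5.7) is at most $\lambda\alpha|S|$.

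Choose $v\in\mathcal H$ for which the first sum in (5.7) is at least $(\sum_{j\in Q}a_{ij}^2)^{1/2}\ge\alpha|S|^{1/2}$. Then (5.7) yields both (5.2) and (5.3).

Next choose $v=1_{C\cap C'}\circ\mathrm{sign}(y^t-y^{t'})$. Suppose that $j\in S\cap C'$ and $|x_j-y_j^{t'}|>\theta_t(x)\ge7/8$. By (5.1), $y_j^t$ is closer to $x_j$ than $y_j^{t'}$ is, and $|y_j^t-y_j^{t'}|\le1/4$. So $y^t_j$ lies between $y_j^{t'}$ and $x_j$, and $\sigma_jv_j=1$. If $b$ is the number of the other indices in $S\cap C'$, then (5.7) gives

$$\alpha(|S\cap C'|-b)-2\alpha b\le\lambda\alpha|S|.$$

This implies (5.4). Thus $x$ is obstructed at scale $r_t(x)$, a contradiction, and (5.5) is proved.

Exchanging $x$ and $x'$ in (5.5) and averaging, we get $\|x-x'\|_\infty\le\theta_{t+1}(x)+\theta_{t+1}(x')$. For each $j$, the intervals

$$[x_j-\theta_{t+1}(x),\ x_j+\theta_{t+1}(x)],\qquad x\in X_{t+1},$$

therefore meet pairwise. Each also meets $[-1/8,1/8]$, since $|x_j|\le1$ and $\theta_{t+1}(x)\ge7/8$. Compact intervals that meet pairwise have a common point, which we take as $y_j^{t+1}$. □

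The last step is the hyperconvexity of the maximum norm [3]. It remains to show that no candidate is slow for long.

**Lemma 5.4.** *Every $x\in X_{t_n}$ satisfies $\theta_{t_n}(x)=7/8$.*

*Proof.* Suppose that $\theta_{t_n}(x)>7/8$, so that every round $t$ lowers the bound of $x$ by exactly $r_t(x)/2$. Fix a scale $r$, and let $t(1)<\dots<t(K)$ be the rounds with $r_t(x)=r$. The total decrease is less than $1/8$, so

$$K<1/(4r). \tag{5.8}$$

Let $r\le1/16$ and $K\ge1$. In round $t(k)$ the candidate is obstructed at scale $2r$, say by $S_k\subseteq C_k$, with $\lambda=32Lr$. From (5.2) we have $\lambda\ge n^{-1/2}$. With (5.8) this gives

$$\lambda K\le8L,\qquad K\le8L\sqrt n,\qquad\sum_{\nu=1}^K\frac1\nu\le1+\ln K\le2L. \tag{5.9}$$

Let $k'=k+\nu$ with $\nu\ge8$. If $j\in C_k$ and $|x_j-y_j^{t(k)}|\le\theta_{t(k')}(x)$, then

$$g_j^{t(k)}(x)-2r\ge\theta_{t(k)}(x)-\theta_{t(k')}(x)-2r\ge\nu r/2-2r\ge\nu r/4.$$

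By (5.3) in round $t(k)$, there are at most $4\lambda|S_k|/(\nu r)=128L|S_k|/\nu$ such indices. Now apply (5.4) in round $t(k')$, with $C'=C_k$ and $t'=t(k)$:

$$|S_k\cap S_{k'}|\le\lambda|S_{k'}|+\frac{384L|S_k|}{k'-k}.$$

This inequality is trivially true for $1\le k'-k<8$ as well.

Put $m=\sum_k|S_k|$. The Cauchy–Schwarz inequality for the vector $\sum_k1_{S_k}$ and (5.9) give

$$\frac{m^2}{n}\le\sum_{k,k'}|S_k\cap S_{k'}|\le m\,(1+16L+1536L^2)\le2^{11}L^2m.$$

On the other hand, $m\ge K\lambda^{-2}$ by (5.2). Consequently

$$K\le2^{21}nL^4r^2=Z^3r^2,\qquad Z:=128\,n^{1/3}L^{4/3}. \tag{5.10}$$

Sum (5.8) over the dyadic scales $r\ge1/Z$, and (5.10) over the scales $r<1/Z$. The total number of rounds is at most $Z/2+4Z/3<2Z\le t_n$, a contradiction. □

**Theorem 5.5.** *Let Assumption 1.1 and (2.2) hold, let $n\ge2$ and let $0<\epsilon\le1/2$. There is a deterministic method that returns $y$ with $|y-x^*|\le\epsilon d$ after*

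$$O\big(n^{1/3}\log^{4/3}n\,\log(1/\epsilon)\big)$$

*rounds. Each round uses $O(n^5)$ evaluations of $F$ and finitely many exact arithmetic operations.*

*Proof.* By Lemmas 5.3 and 5.4, Algorithm 5.2 reduces the error bound by the factor $7/8$. We apply it $\lceil8\ln(1/\epsilon)\rceil$ times, translating and rescaling each time. The number of points in a round is at most $4n+n^4t_n$.

All conditions in Step 2 and Definition 5.1 are finite Boolean combinations of linear inequalities in $x$. By induction, $X_t$ is a finite union of polyhedra, not necessarily closed, on each of which $\theta_t$ is constant. Step 3 thus reduces to finitely many linear programs. □

**Remark 5.6.** The number of these linear programs may be exponential. Theorem 5.5 determines how many rounds of information are needed, but Algorithm 5.2 is not proposed for practical use.

## 6 Lower Bounds

A method is given $l,u,x^0,d$ and the constants of Assumption 1.1. It may be randomized and may use unlimited arithmetic. Each evaluation returns the whole vector $F(x)$. We hide random sign vectors so that only one is revealed per round. This scheme goes back to Nemirovski's lower bound for parallel convex optimization [11], where the exponent $1/3$ also occurs. The task here is to realize it within Assumption 1.1.

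**Theorem 6.1.** *Let $N\ge1$, $t\ge0$ and $b\ge36\ln2N$ be integers, let $s\ge b+1$ and $n\ge b(t+1)$, and let $0<\epsilon<1$. Suppose that a method uses at most $t$ rounds and $N$ evaluations. Suppose also that it returns $y$ with $|y-x^*|\le\epsilon d$, with probability greater than $1/2$, for every $n$-dimensional problem satisfying Assumption 1.1 and (2.2) with at most $s$ nonzero entries per row of $\tilde M$. Then*

$$t\ge\frac16\sqrt{\frac b{\ln2N}}\ \ln\frac1\epsilon .$$

*Proof.* Dropping empty rounds, we may assume $t\le N$. Put $k=\lceil2\sqrt{b\ln2N}\rceil$, so that $k\le3\sqrt{b\ln2N}\le b/2$. For $z\in R^b$ define the trimmed mean

$$\psi(z)=\frac1b\Big(\min_{|E|\le k}\ \sum_{j\notin E}z_j\Big)_+ .$$

It is Lipschitz with constant $1/b$ in each variable, and $\psi(ce)=(1-k/b)c$ for $c\ge0$.

We first show that, for fixed $x\in R^b$ and uniformly random $\sigma\in\{-1,1\}^b$,

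$$\Pr\{\psi(\sigma\circ x)\ne0\}\le\exp(-k^2/(2b))\le1/(4N^2). \tag{6.1}$$

Put $z=\sigma\circ x$. For $c\ge0$, let $n_+(c)$ and $n_-(c)$ count the components with $z_j>c$ and $z_j<-c$, respectively. Order the indices by decreasing $|x_j|$. Then each difference $n_+(c)-n_-(c)$ is a partial sum of one sequence of at most $b$ independent signs. By Hoeffding's maximal inequality, all these differences are at most $k$, except with probability at most $\exp(-k^2/(2b))$. In that case let $E$ index the $k$ largest positive components, or all positive components if there are fewer. Then

$$\sum_{j\notin E}z_j=\int_0^\infty\big[(n_+(c)-k)_+-n_-(c)\big]\,dc\le0,$$

which proves (6.1).

Now take $t+1$ blocks of variables $x^{(1)},\dots,x^{(t+1)}\in R^b$ and independent uniformly random sign vectors $\sigma^1,\dots,\sigma^{t+1}$. Let $[l,u]=R^n$ and

$$F^{(1)}(x)=x^{(1)}-\sigma^1,\qquad F^{(a+1)}(x)=x^{(a+1)}-\psi(\sigma^a\circ x^{(a)})\,\sigma^{a+1}\quad(1\le a\le t).$$

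For any remaining variable put $F_i(x)=x_i-1$.

Assumption 1.1 holds with $\gamma_{ii}=\gamma_{ii}'=1$, with $\gamma_{ij}=1/b$ for $j$ in the block preceding that of $i$, and with all other constants zero. Indeed, $\tilde M$ is unit lower triangular with nonpositive off-diagonal entries. These constants do not depend on the signs. The solution has the blocks $(1-k/b)^{a-1}\sigma^a$, and (2.2) holds with $x^0=0$ and $d=e$.

Consider a modified run of the method. In round $j$ it receives the true value of $F^{(a)}$ for $a\le j$, and the value $x^{(a)}$ for $a>j$. The points chosen in round $j$ of this run are independent of $\sigma^j,\dots,\sigma^{t+1}$, and the output is independent of $\sigma^{t+1}$.

An answer in round $j$ is correct if $\psi(\sigma^a\circ x^{(a)})=0$ for $j\le a\le t$. By (6.1), the modified run and the true run therefore differ with probability at most $Nt/(4N^2)\le1/4$.

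Suppose that $(1-k/b)^t>\epsilon$. Then a successful output has the sign vector $\sigma^{t+1}$ in its last block. In the modified run this has probability at most $2^{-b}\le1/4$. So the true run succeeds with probability at most $1/2$, contrary to the hypothesis.

Hence $(1-k/b)^t\le\epsilon$. Since $-\ln(1-k/b)\le2k/b\le6\sqrt{(\ln2N)/b}$, the theorem follows. □

**Corollary 6.2.** *Let $1\le s\le n$. Suppose that a method with at most $t$ rounds and $N\ge1$ evaluations halves the error bound, with probability greater than $1/2$, for every problem of the class in Theorem 6.1. Then*

$$t+1\ge\min\left\{\Big(\frac s{75\ln2N}\Big)^{1/2},\ \Big(\frac n{75\ln2N}\Big)^{1/3}\right\}.$$

*Proof.* Take $b=\min\{s-1,\lfloor n/(t+1)\rfloor\}$. Either $b<36\ln2N$, or Theorem 6.1 with $\epsilon=1/2$ gives $b\le75t^2\ln2N$. In both cases

$$\min\{s,\ n/(t+1)\}\le b+1\le75(t+1)^2\ln2N. \qquad\square$$

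**Remark 6.3.** (1) In the above example $e=\tilde M^{-1}|F(0)|$. So the lower bound applies to the initial enclosure given in [12].

(2) Derivatives do not help. Replace $\psi$ by $(\psi-\delta)_+$, with $\delta>0$ so small that the last block of the solution still exceeds $\epsilon$ in absolute value. The new function vanishes near every zero of $\psi$. The proof then remains valid if each evaluation returns the germ of $F$ at the point.

## 7 Application and Concluding Remarks

### 7.1 Application to coupled obstacle problems

The two test problems of [12] use a five-point stencil, so $s=5$ there. We give an example in which the signs of the couplings are unknown.

Let $M$ be the five-point matrix with diagonal entries $4$ on the unit square, with mesh width $h$ and zero boundary values. Consider two membranes, each between two obstacles, with

$$F^{(a)}(x)=Mx^{(a)}+h^2f_a(x^{(1)},x^{(2)}),\qquad a=1,2,$$

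where $f_a$ acts pointwise. Suppose that the slopes of $f_a$ lie in $[\mu,\mu']$ in its own variable and in $[-\mu,\mu]$ in the other. The slope bounds of Assumption 1.1 hold with

$$\tilde M=\begin{pmatrix}M+h^2\mu I&-h^2\mu I\\-h^2\mu I&M+h^2\mu I\end{pmatrix},\qquad s\le6.$$

Let both blocks of $d$ consist of the grid values of $\xi(1-\xi)$, where $\xi$ is the first space coordinate. Then $\tilde Md\ge2h^2e$, so $\tilde M$ is an M-matrix. A multiple of $d$ satisfies (2.2), and $\kappa\le(4+h^2\mu')/(8h^2)$.

By Theorem 4.4, the error bound is reduced by the factor $\epsilon$ in at most $\lceil30\ln(1/\epsilon)\rceil$ rounds, with at most 16 values of each component per round. These numbers do not depend on $h$, $\mu$, $\mu'$ or the obstacles. Strict complementarity is not needed.

### 7.2 Concluding remarks

Theorems 4.4 and 5.5 and Corollary 6.2 determine, up to powers of $\log n$, the number of rounds needed to halve a validated error bound under Assumption 1.1 with polynomially many evaluations. It grows like $\sqrt s$ until $s$ reaches about $n^{2/3}$, and then stays at $n^{1/3}$. In the parameter range of Theorem 6.1, the factor $\ln(1/\epsilon)$ in Theorem 4.4 is necessary as well.

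Three questions remain open. We do not know whether the order $n^{1/3}$ can be attained with polynomial arithmetic cost. The logarithmic gaps between our bounds are not closed. Finally, we have not determined the least *total* number of evaluations for dense problems, where sequential cutting plane methods may use fewer values than ours.
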